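# Streaming PCA under Reactive Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study streaming principal component analysis when the covariance drifts within the temporal uncertainty set of Bienstock, Jeong, Shukla and Yun, but the drift may react to past observations. Reaction leaves the order of the minimax error $\rho$ unchanged, yet it can raise the required memory from linear to quadratic. For $k$ components in dimension $p$ at constant signal-to-noise ratio, algorithms without secret randomness need $\tilde\Theta(pk+p^2\rho^6)$ bits. A deterministic power method attains error $O(\rho)$ with this memory, and with substantially less no algorithm attains error $1/2$. For one component, each secret random bit halves the excess memory. We also determine the dependence on the signal-to-noise ratio.

## 1 Introduction

Streaming algorithms for principal component analysis (PCA) store $O(pk)$ numbers in place of a $p\times p$ covariance matrix [2, 3, 4]. Bienstock, Jeong, Shukla and Yun [1] showed that this saving survives a drifting covariance. They motivate drift by attacks on power grids and by changing markets, and they take the worst case over covariance sequences fixed in advance.

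An attacker or a market, however, sees the same data as the algorithm and can respond to it. We ask: *does PCA remain a low-memory problem when the drift reacts to the stream?*

We use the Gaussian form of their model. Given the past,
$$x_t\sim\mathcal N(0,\Sigma_t),\qquad \Sigma_t=I_p+\lambda K_t,\qquad \|K_t-K_{t-1}\|\le\gamma, \tag{1}$$
where $K_t\succeq0$ has rank $k<p/2$ and nonzero eigenvalues in $[1,\mu]$. In the notation of [1], $\lambda=\delta/\sigma^2$ and $\gamma=\Gamma/\delta$. The goal is to recover $\operatorname{ran}(K_T)$.

For a sequence fixed in advance, [1] identifies an error plateau $\rho$ and a critical time $T_c$:
$$\rho=\Big(\frac{\gamma p(1+\lambda)}{\lambda^2}\Big)^{1/3},\qquad T_c=\frac{\rho}{\gamma}=\frac{p(1+\lambda)}{\lambda^2\rho^2}.$$
Our answer is governed by a critical width and a critical memory:
$$r_\star=\frac{p\rho^6}{(1+\lambda)^3},\qquad S_\star=p\,r_\star=\frac{p^4\gamma^2}{\lambda^4(1+\lambda)}.$$

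1. (Lower bound; Section 4) If an algorithm has $S$ bits of memory and $b$ secret random bits, with $2^bS\le cS_\star$, reactive drift keeps its error near one for horizons exponential in $r_\star$ (Theorem 1).
2. (Algorithm analysis; Section 5) A deterministic algorithm attains error $O(\rho)$ with $\tilde O(pk+S_\star)$ bits (Theorem 3). For $k=1$, a secret key of $b$ bits reduces this to $\tilde O(p+2^{-b}S_\star)$ (Theorem 4). Both memory bounds are optimal up to logarithms (Corollary 5).

For example, take $k=\lambda=1$ and $\gamma=p^{-5/4}$. The optimal error has order $p^{-1/12}$, and $\tilde O(p)$ bits attain it up to logarithms if the drift is fixed in advance. Against reactive drift, without a secret key, even error $1/2$ requires $\Omega(p^{3/2})$ bits.

**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm, $s_i$ for the $i$-th singular value, and $P^\perp=I-P$. The distance $d$ between subspaces is the norm of the difference of their projectors. Put $\ell=\lceil\log(pT)\rceil$; a tilde hides powers of $\ell$. The constants $c,C$ and those implicit in $\lesssim$ and $O(\cdot)$ are absolute in the lower bounds and may depend on $\mu$ in the upper bounds.

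## 2 Related work

**Streaming PCA.** The closest work is [1], whose uncertainty set and loss we retain. Luo et al. [6] give dynamic regret bounds for Oja's algorithm under drift. Our algorithms build on the noisy power method of Hardt and Price [4], from which we take the use of more than $k$ columns and the tangent of the largest principal angle as a potential. Growing blocks appear in [5]. The analyses in [1, 4] start from a random frame that is independent of the direction it must overlap. Reactive drift removes that independence.

**Memory lower bounds.** Price and Xun [7] prove space lower bounds for PCA on worst-case streams. For independent samples, Garg et al. [8] prove memory–sample tradeoffs for sparse PCA, and Feldman, Lyu and Talwar [9] prove memorization bounds for the spiked model. These last two bounds weaken as the stream grows. Ours does not weaken over polynomial horizons, and it concerns an uncertainty set in which every fixed sequence can be tracked with nearly linear memory.

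**Adaptive adversaries.** Adaptivity is known to increase memory in other streaming and learning problems [11, 13], and the form of randomness available can matter [12]. Our case $b=0$ is a statistical version of the white-box model of Ajtai et al. [10]. Buzaglo et al. [14] note that in online PCA an adversary who sees the iterate defeats Oja's algorithm by rewarding orthogonal directions. Our adversary controls only a slowly moving covariance, and it defeats every small-memory algorithm. The connection between concentration and short couplings goes back to Marton [15], and concentration is used to attack learners in [16]. We use such a coupling repeatedly, to make the parameter independent of the memory.

## 3 Mathematical framework

**Definition 1.** An *$(S,b)$-algorithm* holds a uniformly random secret key in $\{0,1\}^b$ and tosses finitely many public coins at each step. Its state lies in $\{0,1\}^S$ and starts at zero. The new state is an arbitrary measurable function of the old state, $t$, $x_t$, the key and the coins so far. Its output $\phi$ is a $k$-dimensional subspace determined by the final state, the key and the coins. The problem parameters are known to it.

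**Definition 2.** A *reactive adversary* chooses $K_t$, subject to the constraints in (1), from the earlier observations, the earlier public coins and its own randomness. It sees neither the key nor future noise.

When $b=0$, the adversary can compute the current state. Fixed sequences are special cases of reactive adversaries, so the lower bound $\Omega(\min\{1,\rho\})$ on the expected error [1, Theorem 1] continues to hold.

Our upper bounds concern the regime
$$\rho\le c,\qquad p\ge C(1+\lambda)(k+\ell),\qquad T\ge C\big(T_c+\lambda^{-2}p\log p\big), \tag{R}$$
with $c$ small enough and $C$ large enough. The middle condition is, up to $\ell$, the noise-dominated regime in which [1] proves rate optimality.

## 4 Memory lower bound

**Theorem 1 (Lower bound).** *Let $0<\rho\le1$. For every $T$ and every $(S,b)$-algorithm with $2^bS\le cS_\star$, there is a reactive adversary, with $\mu=1$, such that*
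$$d(\operatorname{ran}K_T,\phi)\ge1-\frac{4k}{p}-\rho^6$$
*with probability at least $1-CTe^{-cr_\star}$.*

The scale comes from a race. The span of $r$ observations has overlap about $\sqrt{(1+\lambda)r/p}$ with a signal direction. Doubling a small overlap takes about $p/\lambda^2$ observations, during which the signal can move by $\gamma p/\lambda^2$. These two quantities agree at $r=r_\star$.

A general algorithm need not store a subspace, and it may learn from the adversary's evasions. Our adversary therefore works with the conditional law of the signal given the memory. After each block it couples this law to the uniform law on the sphere, and during the next block it walks to the coupled point. That destination is exactly independent of what the algorithm remembered.

The walk must be short. We take blocks of length a small multiple of $p/\lambda^2$, below the spectral threshold of [17]. The posterior mean of a Lipschitz function of the signal then has deviation probability $\exp(-cp^2\theta^2/(1+\lambda))$ at level $\theta$. A union bound over $2^S$ states gives a walk of length $\theta\approx\sqrt{(1+\lambda)S}/p$, which fits the drift budget when $S\le cS_\star$. Appendix B gives the proof.

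The theorem covers Oja's algorithm and the $k$-column noisy power method, run with polylogarithmic precision and a public initialization, under any tuning or restart schedule. For $k=\lambda=1$ and polynomial horizons, they fail once $\gamma$ exceeds $p^{-3/2}$ by a polylogarithmic factor.

## 5 Convergence analysis

### 5.1 Wide power method

Fix a constant $C_1\ge1$, specified in Appendix D, and then a small constant $\varepsilon>0$. The constants in (R) are chosen last. Let $r$ be the least power of two with
$$r\ge\varepsilon^{-6}r_\star+\varepsilon^{-2}(k+\ell).$$
Under (R), $(1+\lambda)r\le p$ and $\rho\le\varepsilon$. Set
$$\tau_0=C_1\sqrt{\frac{p}{(1+\lambda)r}},\qquad \tau_j=2^{-j}\tau_0,\qquad B(\tau)=\left\lceil\frac{p(1+\lambda+\tau^2)}{\varepsilon^2\lambda^2\tau^2}\right\rceil.$$
Let $L$ be the largest index with $\tau_L\ge\rho/\varepsilon$. For a block of $B$ observations, write
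$$H=\frac1{\lambda B}\sum_{t\in\text{block}}(x_tx_t^\top-I).$$
Both algorithms below start late enough to finish exactly at time $T$.

**Algorithm 1 (Wide power method).**

1. Store $r$ consecutive observations as the columns of $Y$.
2. For $j=0,\dots,L-1$, let $Q$ be an orthonormal basis of $\operatorname{ran}Y$. Accumulate $HQ$ over the next $B(\tau_j)$ observations, and replace $Y$ by the result.
3. Let $Q$ be an orthonormal basis of $\operatorname{ran}Y$. Accumulate $Q^\top HQ$ over the last $B(\tau_L)$ observations. Output the top-$k$ eigenspace of $Q(Q^\top HQ)Q^\top$.

Let $K$ be the signal matrix at the first step of a block and $P$ the projector onto its range. Let $P_+$ be the corresponding projector for the next block. "With high probability" means with failure probability $O((pT)^{-3})$, conditionally on the history at the start of the block, which includes $K$. In the next lemma and in Appendices C–E, the constants in $\lesssim$ do not depend on $\varepsilon$.

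**Lemma 2 (One block).** *Assume (R), and let $\tau\in[\rho/\varepsilon,\tau_0]$ and $B=B(\tau)$. Let $V$ have at most $r$ columns, be determined at the start of the block, and satisfy $\|PV\|\le1$ and $\|P^\perp V\|\le\tau$. With high probability,*
$$\|P_+HV-KV\|\lesssim\varepsilon,\qquad \|P_+^\perp HV\|\lesssim\varepsilon\tau.$$

**Theorem 3 (Deterministic tracking).** *Assume (R). Algorithm 1 can be implemented with $O((S_\star+pk+p\ell)\ell)$ bits and no randomness. Against every reactive adversary, its error is $O(\rho)$ with probability at least $1-1/T$.*

Under (R) we have $1/T\le\gamma/\rho\le\rho^2$. The expected error is therefore $O(\rho)$, which is the minimax rate.

**Proof sketch.** The stored observations span a subspace that contains a $k$-frame at tangent $\tau_0$ from the signal. By Lemma 2, each block halves this tangent. The algorithm does not know which frame is the good one until the last block identifies it. See Appendix D.

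### 5.2 Keyed power method

Let $k=1$, $g=\min\{2^b,r\}$ and $J=\lceil\log_2p\rceil$.

**Algorithm 2 (Keyed power method).**

1. Divide $r$ consecutive observations into $g$ equal groups. Use the key to select one group uniformly, and store only that group in $Y$.
2. For each of $J$ blocks of length $B(\tau_0)$, replace $Y$ by $HY$.
3. Run steps 2 and 3 of Algorithm 1.

**Theorem 4 (Secret bits replace memory).** *Assume (R) and $k=1$. Algorithm 2 can be implemented with $O((2^{-b}S_\star+p\ell)\ell^2)$ bits. Against every reactive adversary, its error is $O(\rho)$ with probability at least $0.9$.*

The adversary can simulate all $g$ runs, but its budget lets it spoil only a small fraction of them (Appendix E).

**Corollary 5 (Memory complexity).** *Assume (R). Let $\mathrm{Mem}_b$ be the least $S$ for which some $(S,b)$-algorithm has error at most $1/2$, with probability at least $0.9$, against every reactive adversary. Then*
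$$\mathrm{Mem}_0=\tilde\Theta(pk+S_\star),\qquad\text{and, for }k=1,\qquad \mathrm{Mem}_b=\tilde\Theta(p+2^{-b}S_\star).$$
*The same formulas hold if the target error $1/2$ is replaced by $C\rho$.*

## 6 Conclusion

Reactive drift costs only a constant factor in statistical accuracy, but it adds $\tilde\Theta(S_\star)$ bits to the memory requirement. Up to logarithms, the memory needed for error $1/2$ already suffices for the minimax rate. For one component, $\log_2p$ secret bits remove the extra cost.

Our attack is information-theoretic, and we do not know whether it can be made efficient against every efficient algorithm. The logarithmic gaps remain open, as does the optimal tradeoff between key length and memory for $k>1$.

## A Technical preliminaries

### A.1 Cited results

**(F1) Bakry–Émery criterion [18].** Let $\nu\propto e^{-\Psi}$ be a probability measure on the unit sphere of $\mathbb R^q$, with $\Psi$ smooth and $(q-2)I+\operatorname{Hess}\Psi\succeq\kappa I$ for some $\kappa>0$. If $f$ is 1-Lipschitz for geodesic distance, then $\operatorname{Var}_\nu f\le1/\kappa$ and $\nu(f\ge\int f\,d\nu+z)\le e^{-\kappa z^2/2}$.

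**(F2) Concentration on $SO(q)$ [19, Theorem 5.17].** If $F$ is $a$-Lipschitz for the Frobenius norm and $O$ is Haar distributed, then $\mathbb P(F(O)\ge\mathbb EF+z)\le e^{-(q-2)z^2/(24a^2)}$.

**(F3) Strassen's theorem [20].** Let $\nu,\omega$ be probability measures on a compact metric space. Suppose $\nu(F)\le\omega(F^\theta)+a$ for every closed set $F$, where $F^\theta$ is its closed $\theta$-neighborhood. Then under some coupling of $\nu$ and $\omega$, the distance exceeds $\theta$ with probability at most $a$.

**(F4) Gaussian matrices [21].** A standard Gaussian $q\times n$ matrix satisfies $s_1\le\sqrt n+\sqrt q+z$ and, if $n\ge q$, $s_q\ge\sqrt n-\sqrt q-z$. Each bound fails with probability at most $e^{-z^2/2}$.

### A.2 Auxiliary lemmas

Let $P_t$ project onto $\operatorname{ran}K_t$. Since $P_s^\perp P_t=P_s^\perp(K_t-K_s)K_t^\dagger$ and the ranks agree,
$$\|P_t-P_s\|=\|P_s^\perp P_t\|\le\gamma|t-s|. \tag{2}$$

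**Lemma 6 (Adapted Gaussian vectors).** *Each of the following holds with high probability.*

*(i) If each of $y_1,\dots,y_B$ is conditionally centered Gaussian, with covariance of rank at most $m$ and norm at most one, then $\|[y_1,\dots,y_B]\|\lesssim\sqrt{B+m+\ell}$.*

*(ii) Let $V,W,v,w$ be determined at the start of a block of length $B$. Suppose $V$ and $W$ have at most $m$ columns, where $\ell\le m\le B$, and $\|\Sigma_t^{1/2}V\|\le v$ and $\|\Sigma_t^{1/2}W\|\le w$ throughout the block. Then*
$$\Big\|W^\top\sum_t(x_tx_t^\top-\Sigma_t)V\Big\|\lesssim vw\sqrt{Bm}.$$

*Proof.* (i) If $y$ is centered Gaussian with covariance of rank at most $m$ and norm at most $s<t$, diagonalization gives
$$\mathbb E\,e^{\|z+y\|^2/(2t)}\le\Big(\frac t{t-s}\Big)^{m/2}e^{\|z\|^2/(2(t-s))}.$$
Fix a unit vector $a\in\mathbb R^B$. Apply this inequality backward in time, starting at $t=2$ and taking $s=a_i^2$. The factors telescope to give $\mathbb E\exp(\|\sum_i a_iy_i\|^2/4)\le2^{m/2}$. Conclude by Markov's inequality and a union bound over a $1/2$-net of size $5^B$.

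(ii) For unit vectors $a,a'$, the terms $a^\top W^\top(x_tx_t^\top-\Sigma_t)Va'$ are martingale differences with conditional sub-exponential norm $O(vw)$. By Bernstein's inequality, their sum exceeds $zvw$ in absolute value with probability at most $2e^{-c\min(z^2/B,z)}$. Take $z=C\sqrt{Bm}$ and a union bound over two $1/4$-nets of size $9^m$. ∎

## B Proof of Theorem 1: memory lower bound

### B.1 Parameters

We use
$$K_t=\sum_{i<k}e_ie_i^\top+u_tu_t^\top,$$
where $u_t$ lies on the unit sphere $\mathbb S$ of the last $q=p-k+1>p/2$ coordinates. Given the past, these coordinates of $x_t$ have law $G_{u_t}$, where $G_u=\mathcal N(0,I_q+\lambda uu^\top)$. The first $k-1$ coordinates are conditionally independent of them and have a fixed law.

Write $\angle$ for geodesic distance and $\omega$ for the uniform measure on $\mathbb S$. Let $\mathcal L$ be the set of 1-Lipschitz functions with $\omega$-mean zero. Set
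$$h=2^{-10},\qquad n=\lfloor hq/\lambda^2\rfloor,\qquad \theta=n\gamma,\qquad \kappa=\frac q{4(1+\lambda)},\qquad \Lambda=\kappa\theta^2.$$
We may assume that $r_\star$ exceeds a large absolute constant, since otherwise the probability bound is vacuous. As $r_\star\le p/(1+\lambda)^3$, the numbers $n,q,\kappa$ are then large, and $n\ge hq/(2\lambda^2)$. Substituting $\gamma p/\lambda^2=\rho^3/(1+\lambda)$ gives
$$\theta\le\frac{h\rho^3}{1+\lambda},\qquad \frac{h^2r_\star}{128}\le\Lambda\le\min\{n,q\}. \tag{3}$$
For small enough $c$, the memory hypothesis implies $2^bS\le q\Lambda/1000$.

### B.2 What a short message reveals about one block

**Lemma 7.** *Let $w\sim\omega$, and let the $n$ columns of $X$ be independent samples from $G_w$. Suppose $f_X$ is selected, as a function of $X$, from a fixed family $\mathcal F\subset\mathcal L$ with $\log_2|\mathcal F|\le q\Lambda/1000$. Then*
$$\mathbb P(f_X(w)\ge\theta/2)\le5e^{-\Lambda/32}.$$

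*Proof.* **Step 1: curvature of the posterior.** The posterior $\pi_X$ has density proportional to
$$\exp\Big(\frac{\lambda}{2(1+\lambda)}w^\top XX^\top w\Big).$$
Let $\operatorname{osc}$ be the difference between the largest and smallest eigenvalues of $XX^\top$. Along a geodesic through $w$ with unit tangent $v$, the second derivative of the quadratic form is $2(v^\top XX^\top v-w^\top XX^\top w)\le2\operatorname{osc}$. So (F1) applies to $\pi_X$ whenever
$$q-2-\frac{\lambda}{1+\lambda}\operatorname{osc}\ge\kappa.$$
Call such $X$ *good*.

Write $X=(I+\lambda ww^\top)^{1/2}Z$ with $Z$ standard Gaussian. Then
$$\|X\|^2\le\|Z\|^2+\lambda\|Z^\top w\|^2,\qquad \lambda_{\min}(XX^\top)\ge\lambda_{\min}(ZZ^\top).$$
Apply (F4) with $z^2=\min\{n,q\}$, together with the bound $\|Z^\top w\|\le2\sqrt n$. By (3), all three bounds hold except with probability $3e^{-\Lambda/2}$.

The eigenvalues of $ZZ^\top$ then spread over at most $(\sqrt q+2\sqrt n)^2$ if $n\le q$, and at most $(\sqrt n+2\sqrt q)^2-(\sqrt n-2\sqrt q)_+^2$ if $n>q$. Both quantities are at most $q+8\sqrt{nq}$. Therefore
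$$\frac{\lambda}{1+\lambda}\operatorname{osc}\le\frac{\lambda(q+8\sqrt{nq}+4\lambda n)}{1+\lambda}\le q-\frac{q(1-8\sqrt h-4h)}{1+\lambda}\le q-2\kappa.$$
Since $\kappa\ge2$, $X$ is good.

**Step 2: concentration of posterior means.** For good $X$, the symmetry $w\mapsto-w$ and the variance bound in (F1) give $\int ww^\top d\pi_X\preceq I/\kappa$. For $f\in\mathcal L$ and $O\in SO(q)$, define $F(O)=\int f(Ow)\,d\pi_X(w)$. Its Haar mean is zero, and
$$|F(O)-F(O')|\le\frac\pi2\Big(\int\|(O-O')w\|^2d\pi_X\Big)^{1/2}\le\frac{\pi}{2\sqrt\kappa}\|O-O'\|_F.$$
By (F2),
$$\mathbb P_O(F(O)\ge\theta/4)\le e^{-(q-2)\Lambda/(96\pi^2)}\le e^{-q\Lambda/1000}.$$
The marginal law of $X$ and the property of being good are rotation invariant, and $F(O)=\int f\,d\pi_{OX}$. A union bound gives, for large $q$,
$$\mathbb P\Big(X\text{ good},\ \max_{f\in\mathcal F}\int f\,d\pi_X\ge\theta/4\Big)\le(2/e)^{q\Lambda/1000}\le e^{-\Lambda/32}.$$

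**Step 3: combine.** Outside these two exceptional events, (F1) gives $\pi_X(f_X\ge\theta/2)\le e^{-\Lambda/32}$. Adding the three probabilities proves the lemma. ∎

### B.3 Moving the signal

**Lemma 8.** *If $\angle(u_i,w)\le\theta$ for all $i\le n$, the likelihood ratio of $\bigotimes_iG_{u_i}$ to $G_w^{\otimes n}$ has second moment at most $e^{\Lambda/64}$ under the latter law.*

*Proof.* For one factor, let $\alpha=\angle(u,w)$ and
$$\Delta=\lambda(I+\lambda ww^\top)^{-1/2}(uu^\top-ww^\top)(I+\lambda ww^\top)^{-1/2}.$$
Computing in the plane of $u$ and $w$, and using (3),
$$\|\Delta\|_F^2=\frac{\lambda^2\sin^4\alpha}{(1+\lambda)^2}+\frac{2\lambda^2\sin^2\alpha\cos^2\alpha}{1+\lambda}+\lambda^2\sin^4\alpha\le\frac{4\lambda^2\theta^2}{1+\lambda}\le\frac12.$$
The Gaussian integral for the second moment equals $\det(I-\Delta^2)^{-1/2}$, which is at most $e^{\|\Delta\|_F^2}$. Over $n$ factors the exponent is at most $4n\lambda^2\theta^2/(1+\lambda)\le16h\Lambda=\Lambda/64$. ∎

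For a probability measure $\nu$ on $\mathbb S$, define $D(\nu)=\sup_{f\in\mathcal L}\nu(f\ge\theta/2)$.

**Lemma 9.** *There is a coupling of $\nu$ and $\omega$ under which the distance exceeds $\theta$ with probability at most $D(\nu)+e^{-\Lambda/8}$.*

*Proof.* Let $F$ be closed and nonempty, and put $m=\int\angle(w,F)\,d\omega(w)$. If $m\ge\theta/2$, the function $m-\angle(\cdot,F)$ lies in $\mathcal L$ and shows that $\nu(F)\le D(\nu)$. Otherwise (F1), applied to $\omega$, gives $\omega(F^\theta)\ge1-e^{-\Lambda/8}$. In both cases $\nu(F)\le\omega(F^\theta)+D(\nu)+e^{-\Lambda/8}$. Apply (F3). ∎

### B.4 Construction of the adversary

Condition on the public coins. Every choice below uses only coins already tossed. Divide time into blocks of length $n$, allowing the first to be shorter. Let $M_j$ list the algorithm's states after block $j$ under all $2^b$ keys. The adversary can compute $M_j$, which takes at most $2^{q\Lambda/1000}$ values.

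We first define an auxiliary process that is allowed to violate the drift budget. Draw $w_1\sim\omega$ and use it throughout the first block.

Suppose the process is defined through block $j$ and ends there at $w_j$. Let $\nu_{j,m}$ be the law of $w_j$ given $M_j=m$. Given $(M_j,w_j)$, draw $w_{j+1}$ according to the coupling of $\nu_{j,M_j}$ and $\omega$ from Lemma 9. Then:

- If $\angle(w_j,w_{j+1})\le\theta$, move to $w_{j+1}$ along a geodesic in $n$ equal steps. Each step changes $K_t$ by at most $\theta/n=\gamma$.
- Otherwise, *jump* to $w_{j+1}$ immediately and stay there for the block.

By construction, $w_j$ is uniform and independent of $M_{j-1}$, and every $u_t$ in block $j$ is within $\theta$ of $w_j$.

We claim that
$$\mathbb E\,D(\nu_{j,M_j})\le3e^{-\Lambda/128}\qquad\text{for every }j. \tag{4}$$
Assign any function $f_m\in\mathcal L$ to each state $m$. Consider an ideal experiment in which the history before block $j$ and the destination $w_j$ keep their joint law, but the whole block is sampled with $u_t=w_j$.

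In this experiment, condition on $M_{j-1}$ and on the first $k-1$ coordinates of the block. Then $w_j$ is still uniform, and $M_j$ is a function of the remaining coordinates. Lemma 7 bounds the ideal probability of $\{f_{M_j}(w_j)\ge\theta/2\}$ by $5e^{-\Lambda/32}$. A shorter first block is covered by ignoring samples.

Given the history and $w_j$, the path within the block is deterministic, so Lemma 8 applies. By Cauchy–Schwarz, the probability in the auxiliary process is at most
$$\big(5e^{-\Lambda/32}e^{\Lambda/64}\big)^{1/2}\le3e^{-\Lambda/128}.$$
Taking the supremum over the assignments $m\mapsto f_m$ proves (4).

### B.5 Completing the proof

By (4) and Lemma 9, each block contains a jump with probability at most $4e^{-\Lambda/128}$. The actual adversary follows the auxiliary process until a jump is prescribed, and from then on holds the signal fixed. It always respects the budget, and it agrees with the auxiliary process except with probability $4Te^{-\Lambda/128}$.

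Fix a key, and let $\Pi_m$ be the output projector when the final list of states is $m$. The function $w\mapsto\|\Pi_mw\|$ is 1-Lipschitz, with $\omega$-mean at most $\sqrt{k/q}$. Applying (4) to the last block of the auxiliary process gives
$$\|\Pi u_T\|\le\sqrt{k/q}+\theta/2$$
except with probability $3e^{-\Lambda/128}$. On this event,
$$d(\operatorname{ran}K_T,\phi)\ge\|\Pi^\perp u_T\|\ge1-\|\Pi u_T\|^2\ge1-\frac{4k}p-\rho^6.$$
Average over the key and the coins, and use (3). ∎

## C Proof of Lemma 2: one block

**Drift.** Put $\eta=B\gamma$. Since $\tau\le\tau_0$, the expression inside the ceiling defining $B$ is at least $r/(\varepsilon C_1)^2\ge r$. Thus $B\ge r$, and
$$\eta\le2\varepsilon^{-2}\rho^3\Big(\frac1{1+\lambda}+\frac1{\tau^2}\Big).$$
If $\tau\le1$, then $\tau\ge\rho/\varepsilon$ gives $\eta\le4\varepsilon\tau$. If $\tau\ge1$, then
$$\eta\tau\le2\varepsilon^{-2}\Big(\frac{\rho^3\tau_0}{1+\lambda}+\rho^3\Big)=2\varepsilon^{-2}\big(C_1\sqrt{r_\star/r}+\rho^3\big)\lesssim\varepsilon.$$
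In both cases,
$$\eta(1+\tau)\lesssim\varepsilon\min\{1,\tau\}. \tag{5}$$

**Noise along the signal.** Write $H=\bar K+N$, where $\bar K$ is the block average of $K_t$ and $N=(\lambda B)^{-1}\sum_t(x_tx_t^\top-\Sigma_t)$. By (2) and (5),
$$\|\Sigma_t^{1/2}V\|^2\le\|V\|^2+\mu\lambda(1+\eta\|V\|)^2\lesssim v^2,\qquad v^2:=1+\lambda+\tau^2.$$
The choice of $B$ gives $(v/\lambda)\sqrt{p/B}\le\varepsilon\tau$. Apply Lemma 6(ii) with $m=r$ and $W$ an orthonormal basis of $\operatorname{ran}P$:
$$\|PNV\|\lesssim\frac v\lambda\sqrt{\frac{(1+\lambda)r}B}\lesssim\frac{\varepsilon\tau}{\tau_0}. \tag{6}$$

**Noise orthogonal to the signal.** By (2), $\|\Sigma_t^{1/2}P^\perp\|\lesssim1+\sqrt\lambda\,\eta$. We claim that
$$\|P^\perp NV\|\lesssim\frac v\lambda\Big(\sqrt{p/B}+\sqrt\lambda\,\eta\min\{1,\sqrt{p/B}\}\Big). \tag{7}$$
For $B\ge p$, this is Lemma 6(ii) with $m=p$.

For $B<p$, realize the observations as $x_t=z_t+\sqrt\lambda K_t^{1/2}z_t'$ with fresh standard Gaussian vectors, and collect them as the columns of $X$. The matrix $P^\perp K_tP^\perp$ has rank at most $k$ and norm at most $\mu\eta^2$. Lemma 6(i) therefore gives
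$$\|P^\perp X\|\lesssim\sqrt p+\eta\sqrt{\lambda B},\qquad \|V^\top X\|\lesssim v\sqrt B.$$
Multiplying these bounds, and using $\|P^\perp\Sigma_tV\|\lesssim v(1+\sqrt\lambda\,\eta)$ for the centering, proves (7).

The first term in (7) is at most $\varepsilon\tau$. If $\lambda\le1$, the second is at most the first. If $\lambda>1$, it is at most $v\eta/\sqrt\lambda\lesssim\eta(1+\tau)\lesssim\varepsilon\tau$.

**Combining the bounds.** Since $\tau_0\ge1$, we obtain $\|NV\|\lesssim\varepsilon\tau$, and hence
$$\|P_+NV\|\le\|PNV\|+\eta\|NV\|\lesssim\varepsilon.$$
Finally, $\|(\bar K-K)V\|\le\eta(1+\tau)$ and $\|P_+^\perp KV\|\le\mu\eta$. Both claims now follow from (5). ∎

## D Proof of Theorem 3: deterministic tracking

**Samples and memory.** We have $L\lesssim\log p+\log(1/\rho)$. Summing the block lengths shows that the algorithm uses $O(T_c+\lambda^{-2}p\log p)$ observations, which (R) provides.

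Under (R), the numbers $\lambda$, $1/\lambda$ and $1/\gamma$ are at most polynomial in $pT$. With high probability, so are all the norms $\|x_t\|$. Fixed-point words of $O(\ell)$ bits then avoid overflow and keep the accumulated rounding error $E$ of each block below $\gamma$ in operator norm. The state holds the previous $Y$, which determines $Q$, and the current accumulator. This takes $O(pr\ell)$ bits.

**The potential.** Let $U$ be an orthonormal basis of the current signal space. Say that $Y$ has *tangent at most $\tau$* if $\operatorname{ran}Y\supseteq\operatorname{ran}(U+F)$ for some $F$ with $U^\top F=0$ and $\|F\|\le\tau$.

Suppose $\operatorname{ran}G\subseteq\operatorname{ran}Y$ and $s_k(PG)>0$. The frame $G(U^\top G)^\dagger$ then shows that $Y$ has tangent at most
$$\|P^\perp G\|/s_k(PG). \tag{8}$$

**Initialization.** Let $X$ contain the $r$ initial observations, let $U$ be a signal basis at the first of them, and put $R=\sqrt{(1+\lambda)r}$. By (5),
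$$r\gamma\le B(\tau_0)\gamma\lesssim\varepsilon/\tau_0.$$
Lemma 6(i), applied to the noise and the signal separately, gives $\|X\|\lesssim\sqrt p+\sqrt{\lambda r}\lesssim\sqrt p$, with a constant independent of $C_1$. Choose $C_1\ge1$ so that the stored matrix satisfies $\|Y\|\le C_1\sqrt p/2$ on this event.

We have $U^\top\Sigma_tU\succeq(1+\lambda)(1-r\gamma)I$. Lemma 6(ii), with $m=k+\ell\le\varepsilon^2r$, gives $s_k(U^\top X)^2\ge(1-C\varepsilon)R^2$. Hence
$$s_k(P_+Y)\ge s_k(U^\top X)-r\gamma\|X\|-\gamma\ge R/2.$$
By (8), the tangent at the start of the next block is at most $\tau_0$.

**Contraction.** Suppose the tangent is at most $\tau_j$, witnessed by $V=U+F$. The range of the new stored matrix $HQ+E$ contains that of
$$G=HV+EQ^\top V.$$
By (5), the rounding term has norm $\lesssim\varepsilon\min\{1,\tau_j\}$. Since $s_k(KV)=s_k(KU)\ge1$, Lemma 2 gives
$$s_k(P_+G)\ge1-C\varepsilon,\qquad \|P_+^\perp G\|\le C\varepsilon\tau_j.$$
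For small $\varepsilon$, (8) bounds the new tangent by $\tau_j/2=\tau_{j+1}$.

**Extraction.** At the start of the last block, $\Pi=QQ^\top$ satisfies $\|\Pi^\perp U\|\le\tau_L$. Thus $\|\Pi K\Pi-K\|\le2\mu\tau_L$. Lemma 6(ii) gives
$$\|Q^\top NQ\|\lesssim\frac{1+\lambda}\lambda\sqrt{\frac rB}\le\varepsilon\tau_L\sqrt{\frac{(1+\lambda)r}p}\le\varepsilon\tau_L.$$
By (5), drift and rounding contribute $\lesssim\varepsilon\tau_L$. The matrix diagonalized in step 3 is therefore within $C\tau_L$ of $K_T$.

The matrix $K_T$ has eigengap at least one, so the Davis–Kahan theorem bounds the subspace error by twice this distance. As $\tau_L<2\rho/\varepsilon$, the error is $O(\rho)$. We used $O(T)$ high-probability events, whose total failure probability is at most $1/T$. ∎

## E Proof of Theorem 4: secret bits replace memory

We analyze all groups at once. Let $Y_0=X$ contain all $r$ initial observations, and let $Y_{j+1}=H_jY_j$ in exact arithmetic. These matrices are independent of the key.

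After step 2, the algorithm holds the columns of $Y_J$ in its chosen group $\mathcal G$, up to a rounding error $E$. With high probability every $\|H_j\|$ is polynomial in $pT$, so words of $O(\ell^2)$ bits ensure $\|E\|\le4^{-J}$. The algorithm stores $O(pr/g)$ words, which gives the memory bound.

**Step 1: the iterate approaches rank one.** Let $u_j$ be the unit signal vector at the start of the block following $Y_j$, with signs chosen so that consecutive vectors have positive inner product. We maintain a decomposition
$$Y_j=\beta_j(y_ja_j^\top+Z_j),$$
where
$$\beta_j\ge2^{-j},\qquad \langle y_j,u_j\rangle=1,\qquad \|y_j-u_j\|\le\tau_0/2,\qquad u_j^\top Z_j=0.$$
Start with $\beta_0=1$, $y_0=u_0$ and $a_0=X^\top u_0$. Then $\|Z_0\|\le\|X\|\lesssim\sqrt p$.

For the update, put $\alpha=\langle u_{j+1},H_jy_j\rangle$ and $e=Z_j^\top H_ju_{j+1}/\alpha$, and set
$$\beta_{j+1}=\alpha\beta_j,\quad y_{j+1}=\frac{H_jy_j}\alpha,\quad a_{j+1}=a_j+e,\quad Z_{j+1}=\frac{H_jZ_j}\alpha-y_{j+1}e^\top.$$
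Lemma 2 applied to $y_j$ gives $\alpha\ge1/2$ and $\|y_{j+1}-u_{j+1}\|\lesssim\varepsilon\tau_0$, so the invariants persist. If $Z_j\neq0$, apply Lemma 2 also to $\tau_0Z_j/\|Z_j\|$, which $K$ annihilates. This gives
$$\|e\|\lesssim\varepsilon\|Z_j\|/\tau_0,\qquad \|Z_{j+1}\|\le C\varepsilon\|Z_j\|\le\|Z_j\|/2.$$
Summing over $j$, with $R=\sqrt{(1+\lambda)r}$ as before,
$$\|a_J-a_0\|\lesssim\varepsilon R,\qquad \|Z_J\|\lesssim2^{-J}\sqrt p. \tag{9}$$

**Step 2: most groups retain the signal.** Let $u$ be the signal vector at the first of the $r$ initial observations, signed to agree with $u_0$, and let $a=X^\top u$. Then $\|a-a_0\|\le2r\gamma\|X\|\lesssim\varepsilon R$. With (9), this gives $\|a_J-a\|\lesssim\varepsilon R$.

Each entry of $a$ is conditionally centered Gaussian with variance at least $(1+\lambda)/2$. Dividing the entries by their conditional standard deviations yields independent standard Gaussians. Since
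$$\mathbb P(\chi^2_m\le m/1000)\le(e/1000)^{m/2}<0.06,$$
we have $\|a_{\mathcal G}\|\ge R/(50\sqrt g)$ with probability at least $0.94$.

The group $\mathcal G$ is uniform and independent of $a_J-a$. For small $\varepsilon$, Markov's inequality gives $\|(a_J-a)_{\mathcal G}\|\le R/(100\sqrt g)$ except with probability $0.01$. When both events hold,
$$\|a_{J,\mathcal G}\|\ge\frac{R}{100\sqrt g}\ge\frac1{100}.$$

**Step 3: combine.** Multiply the stored matrix by $a_{J,\mathcal G}/(\beta_J\|a_{J,\mathcal G}\|^2)$. This shows that its range contains a vector $y_J+\Delta$ with
$$\|\Delta\|\le100\big(\|Z_J\|+2^J\|E\|\big)\lesssim p^{-1/2}.$$
Under (R), $\|\Delta\|\le1/4$. The tangent is therefore at most $(\tau_0/2+1/4)/(3/4)\le\tau_0$.

The contraction and extraction arguments of Appendix D now apply, since they require only that the stored matrix have at most $r$ columns. The total failure probability is at most $0.07+1/T\le0.1$. ∎

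## F Proof of Corollary 5: memory complexity

Theorems 3 and 4 give the upper bounds, since $C\rho\le1/2$ under (R).

For the lower bound $\Omega(pk)$, take a stationary signal with basis $OU_0$, where $U_0$ is a fixed orthonormal $k$-frame and $O$ is Haar distributed on $SO(p)$. For a fixed rank-$k$ projector $\Pi$, the function $O\mapsto\|\Pi OU_0\|_F$ is 1-Lipschitz and has mean at most $k/\sqrt p\le\sqrt{k/2}$. Error at most $1/2$ forces its value to be at least $\sqrt{3k/4}$, which by (F2) has probability at most $e^{-cpk}$. Given the key and the coins, there are at most $2^S$ possible outputs. Success with probability $0.9$ therefore requires $S\gtrsim pk$.

If $r_\star\ge C\ell$, Theorem 1 also forces $S\ge c2^{-b}S_\star$. Otherwise $S_\star\le Cp\ell$, and the first bound already gives the claim up to a factor $\ell$. ∎
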